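# BITS VERSUS ACCELERATION IN ENCODER-FREE QUANTIZED PENALTY ADMM

Claude

*Autonomous unpublished manuscript*

The quantized penalty ADMM of Liu, Dou, Fan and Cheng needs no encoder: each agent quantizes its new iterate around the previous one and discards the exact value. We study what this costs when the penalty parameter $\epsilon$ is small. For smooth $\mu$-strongly convex costs with bounded condition number and private convex constraints, the tuned unquantized iteration has a time constant of order $\sqrt\chi$, where $\chi=1/(\mu\epsilon)$.

For max-norm quantizers with a zero level and resolution $2^{-b}$, with $b$ above an absolute constant, we construct two-agent problems in $\mathbb R^3$ on which this order is lost for all admissible step sizes unless $b$ grows with $\chi$. Nearest rounding needs $b\ge\frac18\log_2\chi-O(1)$. Rounding toward zero needs $b\ge\frac14\log_2\chi-O(1)$, which is sharp.

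We then remove the loss without restoring the encoder. If the quantizer is centered at the linear extrapolation of the last two values, every quantizer with relative error at most $1/8$ keeps the order $\sqrt\chi$. For $n$ agents in $\mathbb R^m$ with a known bound on the initial error, messages of $6m+O(\log\log(4n\chi))$ bits suffice.

*Keywords:* quantized communication, distributed optimization, penalty ADMM, lower bounds, acceleration

*Classification:* 90C25, 93A16

## 1. INTRODUCTION

Quantized distributed algorithms often keep an exact private state and use an encoder to describe it to the neighbors. Liu, Dou, Fan and Cheng [9] proposed a simpler design for problems with nonidentical constraint sets. Their QP-ADMM combines the penalty ADMM of [16] with a shrinking quantizer of the kind used in [12, 15], and continues from the quantized value itself. We call a method *encoder-free* if everything an agent stores between rounds is determined by the initial state and the messages it has sent and received.

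The penalty buys a linear rate, which is unavailable in general for the exact problem with private nonsmooth terms [1]. Accuracy then requires a small $\epsilon$, so the dependence of the rate on $\chi=1/(\mu\epsilon)$ matters. Projected gradient descent on the penalized problem has a time constant of order $\chi$. A tuned primal-dual method has the accelerated order $\sqrt\chi$, as in [3]. We ask whether a deterministic encoder-free method can keep this order with a number of bits per coordinate independent of $\epsilon$.

The general results on quantizing a linearly convergent iteration [10, 11, 12] use a number of bits per coordinate that is logarithmic in its time constant. For unconstrained problems, acceleration with coarse messages has been obtained by other means. The method of [7] uses unbiased random quantizers, and that of [8] compensates past errors stored by an encoder. The method of [5] repeats the compression and pays a logarithmic factor. We know of no earlier result that answers the question above. Our contributions are the following.

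1) We prove that centering at the previous value needs $\Omega(\log\chi)$ bits to keep acceleration, for max-norm quantizers with a zero level and resolution above an absolute constant. This holds for all admissible step sizes, with two agents whose constraint sets are segments.

2) We prove the upper bound $O(\kappa+\sqrt\chi+\delta^2\chi)$ on the time constant for this centering. Here $\kappa$ is the local condition number and $\delta\le2^{-8}$ is the relative quantization error. On our examples it is attained by rounding toward zero, when the product of the two step sizes is bounded below.

3) We show that centering at a linear extrapolation gives $O(\kappa+\sqrt\chi)$ for every quantizer with $\delta\le1/8$. The constants do not depend on the graph, the dimension or the constraint sets. Given a bound on the initial error, six bits per coordinate and a header of doubly logarithmic length suffice.

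4) For general convex costs, we obtain a last-iterate $O(1/k)$ bound on the penalized objective at a fixed relative error.

Several ingredients are known. Linear prediction is classical in signal coding [6], and our extrapolated scheme amounts to applying the EF21 recursion [13] to the primal step of the ADMM. Monotonicity of the unquantized ADMM residual is due to [4]. Combining a squared residual with a mixed potential in one Lyapunov function goes back to [2].

Section 2 fixes the setting. Section 3 states the algorithm and the upper bounds, and Section 4 gives the lower bound. Section 5 concludes, and the Appendix contains the proofs.

## 2. PRELIMINARIES

### 2.1. Graph theory

The $n$ agents are the vertices of a connected undirected graph. The mixing matrix $W$ is symmetric and doubly stochastic, and its off-diagonal entries vanish outside the edges. We put $L=I-W$, so that $0\preceq L\preceq2I$.

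### 2.2. Notation

Row $i$ of $x\in\mathbb R^{n\times m}$ is the variable $x_i$ of agent $i$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $|\cdot|_\infty$ for the largest absolute entry. The projection onto a closed convex set $\mathbb K$ is $\mathrm{Proj}_{\mathbb K}$, and its normal cone is $N_{\mathbb K}$. Unless stated otherwise, constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.3. Problem formulation

As in [9], we consider the penalized problem

$$\min_{x\in\mathbb K}F(x):=f(x)+\frac1{2\epsilon}\langle x,Lx\rangle,\qquad f(x)=\sum_{i=1}^nf_i(x_i),\qquad \mathbb K=\prod_{i=1}^n\mathbb K_i. \tag{1}$$

We denote a minimizer by $x^*$. All convergence statements refer to (1).

**Assumption 1.** Each $f_i:\mathbb R^m\to\mathbb R$ is convex with an $L_f$-Lipschitz gradient, where $L_f>0$. Each $\mathbb K_i$ is nonempty, compact and convex.

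**Assumption 2.** Each $f_i$ is $\mu$-strongly convex, and $\chi:=1/(\mu\epsilon)\ge1$. We put $\kappa=L_f/\mu$.

When Assumption 2 is not imposed, we set $\mu=0$.

### 2.4. Quantizer design

A quantizer $Q:\mathbb R^m\to\mathbb R^m$ has *relative error* $\delta$ if

$$|Q(u)-u|\le\delta|u|\quad\text{for all }u. \tag{2}$$

In the upper bounds, $Q$ may vary arbitrarily with the agent and the round.

The lower bound concerns concrete quantizers. A *rounding rule* is an odd map $\mathrm{rd}:\mathbb R\to\mathbb Z$ such that $|\mathrm{rd}(t)-t|<1$ for all $t$ and $\mathrm{rd}(t)=0$ for $|t|<1/2$. Nearest rounding and rounding toward zero are examples. Every rounding rule fixes the integers and satisfies

$$|t-\mathrm{rd}(t)|\le|t|. \tag{3}$$

Taking the range from the input, as in [14], define $Q_b(0)=0$ and

$$Q_b(u)_j=\Delta\,\mathrm{rd}(u_j/\Delta),\qquad \Delta=2^{-b}|u|_\infty. \tag{4}$$

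This *max-norm quantizer* uses at most $b+2$ bits per coordinate, and we grant it the exact transmission of $|u|_\infty$ for free. It never saturates, reproduces the largest coordinate exactly, and satisfies (2) with $\delta=\sqrt m\,2^{-b}$.

## 3. ALGORITHM DESIGN AND CONVERGENCE ANALYSIS

### 3.1. Algorithm design

Let $\alpha,c>0$ be the step sizes, and put

$$s=\alpha\epsilon,\qquad \gamma=\mu c.$$

We eliminate the auxiliary variable of [9], which equals $\epsilon$ times the multiplier. The parameter $\beta\in\{0,1\}$ selects the center of the quantizer.

**Algorithm 1.** Encoder-free penalty ADMM

*Initialization:* Choose $x^0$, with $x_i^0$ known to the neighbors of $i$, and $\tilde\lambda^0=L^{1/2}\lambda^0$, for instance zero. Put $x^{-1}=x^0$.

*Update:* For $k=0,1,\dots$, each agent $i$ does the following.

1. Compute $\bar x_i^k=\mathrm{Proj}_{\mathbb K_i}\big(x_i^k-c[\nabla f_i(x_i^k)+\alpha(Lx^k)_i+(1-s)\tilde\lambda_i^k]\big)$.
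2. Form the center $p_i^k=x_i^k+\beta(x_i^k-x_i^{k-1})$ and the input $u_i^k=\bar x_i^k-p_i^k$.
3. Send $Q(u_i^k)$. The agent and its neighbors set $x_i^{k+1}=p_i^k+Q(u_i^k)$.
4. Set $\tilde\lambda_i^{k+1}=(\tilde\lambda_i^k+\alpha(Lx^{k+1})_i)/(1+s)$.

The choice $\beta=0$ gives the iteration of [9], and $\beta=1$ gives the extrapolated scheme. Both use one gradient, one projection and one message per round. Neither stores $\bar x_i^k$ or the quantization error.

For the analysis, put $A=\sqrt{\alpha c}\,L^{1/2}$, $g=cf$ and $y^0=\sqrt{c/\alpha}\,\lambda^0$. Then $c\tilde\lambda^k=Ay^k$, where

$$\bar x^k=\mathrm{Proj}_{\mathbb K}\big(x^k-\nabla g(x^k)-A^2x^k-(1-s)Ay^k\big),\qquad y^{k+1}=\frac{y^k+Ax^{k+1}}{1+s}. \tag{5}$$

We write $w^k=(x^k,y^k)$, $w^*=(x^*,Ax^*/s)$ and

$$\|w\|^2=\langle x,(I-A^2)x\rangle+(1+s^2)|y|^2.$$

The algorithm *has time constant* $\tau$ on a problem if, for some $C_0$,

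$$\|w^k-w^*\|\le C_0e^{-k/\tau}\|w^0-w^*\|\quad\text{for all }k\text{ and all }w^0. \tag{6}$$

### 3.2. Convergence analysis

Throughout this subsection we take

$$0<s\le1,\qquad c=\frac1{4L_f+8\alpha}. \tag{7}$$

Then $cL_f+\|A\|_{\rm op}^2\le1/4$, and $\frac34|w|^2\le\|w\|^2\le2|w|^2$.

#### 3.2.1. General convex objective functions

**Theorem 3.1.** Let Assumption 1, (2) and (7) hold. Suppose that either $\beta=1$ and $\delta\le1/8$, or $\beta=0$ and $2^{16}\delta^2\le s$. Let $D$ be the diameter of $\mathbb K$. There is an absolute constant $C$ such that, for all $k\ge1$,

$$F(\bar x^k)-F(x^*)\le C(L_f+\alpha)\Big(\frac{D^2}k+\frac{e^{-sk/C}}s\|w^0-w^*\|^2\Big).$$

*Proof.* See Appendix 6.2. □

#### 3.2.2. Strongly convex objective functions

Under Assumption 2 and (7), we have $1/\gamma=4\kappa+8s\chi$.

**Theorem 3.2.** Let Assumptions 1 and 2, (2) and (7) hold.

(a) If $\beta=1$, $\delta\le1/8$ and $s=\chi^{-1/2}$, then

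$$\|w^k-w^*\|\le\frac3\gamma\Big(1-\frac\gamma4\Big)^k\|w^0-w^*\|,\qquad \frac1\gamma=4\kappa+8\sqrt\chi.$$

(b) If $\beta=0$, $\delta\le2^{-8}$ and $s=\max\{\chi^{-1/2},2^{16}\delta^2\}$, then the algorithm has time constant $O(\kappa+\sqrt\chi+\delta^2\chi)$.

*Proof.* See Appendix 6.3. □

No finite codebook satisfies (2) at all scales when $\delta<1$. The next theorem counts every transmitted bit.

**Theorem 3.3.** Let Assumptions 1 and 2 and (7) hold with $s=\chi^{-1/2}$. Suppose that the agents know a positive bound $R\ge\|w^0-w^*\|$, and put $\theta=\sqrt{1-\gamma/4}$. In both cases below,

$$\|w^k-w^*\|\le\frac{3R}\gamma\theta^k\quad\text{for all }k.$$

(a) We take $\beta=1$ and the deterministic lattice quantizer of Appendix 6.4. Every message has

$$6m+\Big\lceil\log_2\big\lceil4+\tfrac12\log_2(n/\gamma)\big\rceil\Big\rceil\ \text{ bits}.$$

(b) We take $\beta=0$, the prescribed range $l_k=4R\theta^k$, and a scalar quantizer with error at most $l_k/2^{b+1}$ on $[-l_k/2,l_k/2]$, where $b\ge\frac12\log_2(42nm/\gamma)$. No input leaves this interval.

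*Proof.* See Appendix 6.4. □

**Remark 1.** Part (b) is the setting of [9]. The proofs there use the error bound without checking that the input lies in the range. Some condition is needed, because geometrically shrinking ranges allow only a bounded total displacement. We therefore use no theorem of [9].

For fixed $n$, $m$ and $\kappa$, part (b) needs $\frac14\log_2\chi+O(1)$ bits per coordinate. Summing the errors through the contraction, as in [10, 11, 12], gives twice this coefficient.

**Remark 2.** The prefactor $1/\gamma$ costs $O(\gamma^{-1}\log\gamma^{-1})$ additional rounds. This does not change the order of the round count when the target relative error is at most a fixed positive power of $\gamma$.

## 4. LOWER BOUND EXAMPLES

Take $n=2$, $m=3$, $W=\frac12\mathbf 1\mathbf 1^{\mathrm T}$ and $f_1=f_2=\frac\mu2|\cdot|^2$, with $\chi\ge1$. For $\phi\in\mathbb R^2$, let

$$\mathbb K_1=\{(p,\phi p):|p|\le1\},\qquad \mathbb K_2=\{(p,-\phi p):|p|\le1\}. \tag{8}$$

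Here $\kappa=1$ and $w^*=0$. We call the step sizes *admissible* if $c(\mu+\alpha)\le1$. On these problems this includes all step sizes allowed in [9].

**Theorem 4.1.** There are absolute constants $b_0\ge9$ and $c_1>0$ with the following property. Run Algorithm 1 with $\beta=0$, admissible step sizes, and the quantizer (4) with $b\ge b_0$. Put $a=\alpha c$. If the algorithm has time constant $\tau$ on all problems (8), then, for every rounding rule,

$$\tau\ge c_1\Big(\sqrt{\chi/a}+a^2\,16^{-b}\chi\Big). \tag{9}$$

For rounding toward zero,

$$\tau\ge c_1\Big(\sqrt{\chi/a}+a\,4^{-b}\chi\Big). \tag{10}$$

*Proof.* See Appendix 6.5. □

The mechanism resembles backlash in a feedback loop. Two nearly parallel segments produce a slow, weakly damped primal-dual oscillation. Small transverse coordinates fall into the zero cell and lag behind their targets, and this lag feeds energy into the oscillation. Step sizes that damp it sufficiently make another mode slow.

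**Corollary 4.2.** Consider the problems (8) with the quantizer (4) and $b\ge b_0$.

(a) For $\beta=0$ and rounding toward zero, the best time constant over admissible step sizes with $\alpha c\ge1/12$ is $\Theta(\sqrt\chi+4^{-b}\chi)$.

(b) For $\beta=0$ and arbitrary admissible step sizes, time constant $O(\sqrt\chi)$ requires $b\ge\frac18\log_2\chi-O(1)$. For rounding toward zero, it is attainable if and only if $b\ge\frac14\log_2\chi-O(1)$.

(c) For $\beta=1$, time constant $O(\sqrt\chi)$ is attained with every rounding rule. This already holds for $b\ge4$.

*Proof.* The step sizes of Theorem 3.2 are admissible and have $\alpha c=s\chi/(4+8s\chi)\ge1/12$. That theorem, with $\delta=\sqrt3\,2^{-b}$, gives all the upper bounds. The lower bound in (a) is (10).

Weighted geometric means of the two terms eliminate $a$. They give $\tau=\Omega(2^{-4b/5}\chi^{3/5})$ from (9) and $\tau=\Omega(2^{-2b/3}\chi^{2/3})$ from (10). This proves (b). □

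**Remark 3.** The first term in (9) also holds without quantization, by the same proof. Thus the extrapolated scheme attains the best order in $\chi$ of the unquantized iteration.

Theorem 4.1 does not cover a prescribed range or a grid without a zero level, so it is not a lower bound for the particular quantizer of [9]. It concerns the centering used there. It also shows that, for step sizes with $\alpha c$ bounded below, the dependence on $\delta$ and $\chi$ in Theorem 3.2(b) cannot be improved using only (2).

## 5. CONCLUSION

With previous-value centering and the max-norm quantizers considered here, accelerated convergence of the penalty ADMM needs a number of bits logarithmic in $1/\epsilon$. Keeping one more past value removes this requirement, without an encoder or randomization.

Two questions remain open. For nearest rounding, the coefficient of $\log_2\chi$ is only located between $1/8$ and $1/4$. We also do not know whether the logarithm in Theorem 3.3(b) is necessary for prescribed ranges.

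## 6. APPENDIX

### 6.1. Three lemmas

In this subsection Assumption 1 and (7) hold. Let $T(x,y)=(\bar x,\bar y)$ be the unquantized step, with $\bar x$ as in (5) and $\bar y=(y+A\bar x)/(1+s)$. Write $r(w)=Tw-w=(r_x,r_y)$. The optimality of $x^*$ gives $r(w^*)=0$.

We have $r_y=A\bar x-s\bar y$, and hence $Ax+(1-s)y=\bar y+sr_y-Ar_x$. The projection in (5) therefore gives

$$-\big[(I-A^2)r_x+\nabla g(x)+A(\bar y+sr_y)\big]\in N_{\mathbb K}(\bar x). \tag{11}$$

Let $[\cdot,\cdot]$ denote the inner product of the norm $\|\cdot\|$.

**Lemma 6.1.** For any $w,w'$, the differences $d=w-w'$ and $\rho=r(w)-r(w')$ satisfy

$$2[d,\rho]+\tfrac32\|\rho\|^2+\gamma|d_x|^2+s|d_y|^2\le0. \tag{12}$$

*Proof.* Put $\bar d=d+\rho$ and $\Gamma=\nabla g(x)-\nabla g(x')$. Monotonicity of the normal cone and (11) give

$$\langle\bar d_x,(I-A^2)\rho_x\rangle+\langle\bar d_x,\Gamma\rangle+\langle A\bar d_x,\bar d_y+s\rho_y\rangle\le0.$$

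Since $A\bar d_x=\rho_y+s\bar d_y$, the third term equals

$$(1+s^2)\langle\bar d_y,\rho_y\rangle+s|\bar d_y|^2+s|\rho_y|^2\ \ge\ (1+s^2)\langle\bar d_y,\rho_y\rangle+\tfrac s2|d_y|^2.$$

For the second term, average strong monotonicity and cocoercivity of $\nabla g$:

$$\langle\bar d_x,\Gamma\rangle\ge\tfrac\gamma2|d_x|^2+\frac{|\Gamma|^2}{2cL_f}+\langle\rho_x,\Gamma\rangle\ge\tfrac\gamma2|d_x|^2-\tfrac{cL_f}2|\rho_x|^2.$$

Finally, $cL_f|\rho_x|^2\le\frac12\|\rho\|^2$ and $[\bar d,\rho]=[d,\rho]+\|\rho\|^2$. □

Taking $w'=w^*$ in (12) gives

$$\|r(w)\|\le\tfrac43\|w-w^*\|,\qquad\text{and}\qquad \|w-w^*\|\le\tfrac2\gamma\|r(w)\|\quad\text{if }0<2\gamma\le s. \tag{13}$$

Along Algorithm 1, define

$$r^k=r(w^k),\qquad \rho^k=r^{k+1}-r^k,\qquad e^k=x^{k+1}-\bar x^k,\qquad U_k=\|r^k\|^2+\tfrac\beta{12}|u^k|^2.$$

Row $i$ of $e^k$ is $Q(u_i^k)-u_i^k$, so (2) gives $|e^k|\le\delta|u^k|$. Also,

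$$w^{k+1}=Tw^k+\hat e^k,\qquad \hat e^k=\Big(e^k,\frac{Ae^k}{1+s}\Big),\qquad \|\hat e^k\|\le|e^k|,\qquad |\hat e^k_y|\le\tfrac12|e^k|.$$

Since $u^0=r_x^0$, (13) gives $U_0\le\frac{10}9\|r^0\|^2\le2\|w^0-w^*\|^2$.

**Lemma 6.2.** For arbitrary errors $e^k$ and $\beta\in\{0,1\}$,

$$U_{k+1}+\tfrac1{36}\|\rho^k\|^2\le\|r^k\|^2-\tfrac\gamma2|r_x^k|^2-\tfrac s2|r_y^k|^2+\tfrac{14}3|e^k|^2. \tag{14}$$

*Proof.* Apply (12) with $d=w^{k+1}-w^k=r^k+\hat e^k$. Then

$$\begin{aligned}\|r^{k+1}\|^2&=\|r^k\|^2+2[d-\hat e^k,\rho^k]+\|\rho^k\|^2\\&\le\|r^k\|^2-\tfrac14\|\rho^k\|^2+4|e^k|^2-\gamma|d_x|^2-s|d_y|^2.\end{aligned}$$

We have $|d_x|^2\ge\frac12|r^k_x|^2-|e^k|^2$ and $|d_y|^2\ge\frac12|r^k_y|^2-\frac14|e^k|^2$. Since $\gamma\le1/4$ and $s\le1$,

$$\|r^{k+1}\|^2+\tfrac14\|\rho^k\|^2\le\|r^k\|^2-\tfrac\gamma2|r_x^k|^2-\tfrac s2|r_y^k|^2+\tfrac92|e^k|^2.$$

This proves (14) for $\beta=0$. For $\beta=1$, the next quantizer input is

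$$u^{k+1}=r_x^{k+1}-(x^{k+1}-x^k)=\rho^k_x-e^k.$$

Thus $\frac1{12}|u^{k+1}|^2\le\frac29\|\rho^k\|^2+\frac16|e^k|^2$. Adding the two estimates gives (14). □

The last identity is the reason for extrapolating. The input is controlled by $\rho^k$, whose square is dissipated with a coefficient independent of $\epsilon$.

Next put $\Phi=cF$ and

$$\mathcal L(x,y)=g(x)+\langle y,Ax\rangle-\tfrac s2|y|^2=\Phi(x)-\tfrac1{2s}|Ax-sy|^2.$$

Define $\Psi_k=\mathcal L(Tw^k)-\Phi(x^*)$, $\sigma=s/2400$ and $V_k=U_k+\sigma\Psi_k$.

**Lemma 6.3.** Under the hypotheses of Theorem 3.1,

$$V_{k+1}\le V_k-\tfrac\sigma4U_k,\qquad V_k\ge\tfrac12U_k+\sigma\big(\Phi(\bar x^k)-\Phi(x^*)\big). \tag{15}$$

Moreover, $\Psi_k\le2D\|r^k\|$. If $\gamma>0$, then also $\Psi_k\le2\|r^k\|^2/\gamma$.

*Proof.* Write $Tw^k=(\bar x^k,\bar y^k)$. By (11), the vector

$$\zeta^k=\nabla g(\bar x^k)-\nabla g(x^k)-(I-A^2)r_x^k-sAr_y^k$$

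is a subgradient at $\bar x^k$ of $\mathcal L(\cdot,\bar y^k)$ restricted to $\mathbb K$. It satisfies $|\zeta^k+r_x^k|\le\frac14|r_x^k|+\frac12|r_y^k|$, and so $|\zeta^k|\le2\|r^k\|$. Since $\mathcal L(x^*,\bar y^k)\le\Phi(x^*)$,

$$\Psi_k\le\langle\zeta^k,\bar x^k-x^*\rangle-\tfrac\gamma2|\bar x^k-x^*|^2.$$

This gives both upper bounds on $\Psi_k$. The lower bound on $V_k$ follows from $\Psi_k=\Phi(\bar x^k)-\Phi(x^*)-|r_y^k|^2/(2s)$.

For the decrease, note that $Tw^{k+1}-Tw^k=r^k+\rho^k+\hat e^k$. Convexity of $\mathcal L(\cdot,\bar y^{k+1})$ and concavity of $\mathcal L(\bar x^k,\cdot)$ give

$$\Psi_{k+1}-\Psi_k\le\langle\zeta^{k+1},r_x^k+\rho_x^k+e^k\rangle+\langle r_y^k,r_y^k+\rho_y^k+\hat e_y^k\rangle.$$

Put $P=|r_x^k|$ and $Z=(|r_y^k|^2+\|\rho^k\|^2+|e^k|^2)^{1/2}$. Then $|\zeta^{k+1}+r_x^k|\le P/4+3Z$ and $|\rho^k_x+e^k|\le3Z$. Hence

$$\Psi_{k+1}-\Psi_k\le-\tfrac34P^2+\tfrac{27}4PZ+12Z^2\le-\tfrac12P^2+60Z^2.$$

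Multiply by $\sigma$ and add (14). Since $60\sigma=s/40$,

$$V_{k+1}\le\sigma\Psi_k+\|r^k\|^2-\tfrac\sigma2|r_x^k|^2-\tfrac s4|r_y^k|^2+5\delta^2|u^k|^2.$$

If $\beta=0$, then $u^k=r_x^k$ and $5\delta^2\le\sigma/4$. If $\beta=1$, then $5\delta^2\le(1-\sigma/4)/12$. Both cases give the decrease in (15). □

### 6.2. Proof of Theorem 3.1

We may assume $D>0$. Lemma 6.3 gives $0\le V_j\le U_j+2\sigma D\sqrt{U_j}$. Thus either $U_j\ge V_j/2$ or $U_j\ge V_j^2/(16\sigma^2D^2)$. Accordingly,

$$V_{j+1}\le(1-\sigma/8)V_j\qquad\text{or}\qquad V_{j+1}\le V_j-\frac{V_j^2}{64\sigma D^2}.$$

While $V_j$ remains positive, the second alternative increases $1/V_j$ by at least $1/(64\sigma D^2)$. One alternative holds in at least half of the first $k$ steps, so

$$V_k\le V_0e^{-\sigma k/16}+128\sigma D^2/k.$$

Now $V_0\le2U_0+\sigma^2D^2$, $U_0\le2\|w^0-w^*\|^2$ and $\sigma e^{-\sigma k/16}\le6/k$. The theorem follows from $F(\bar x^k)-F(x^*)\le V_k/(c\sigma)$. □

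### 6.3. Proof of Theorem 3.2

In both parts $s\ge\chi^{-1/2}$, so $\gamma\le1/(8s\chi)\le s/8$. Therefore (13) applies, and (14) gives

$$U_{k+1}\le(1-\gamma/2)\|r^k\|^2+\tfrac{14}3|e^k|^2. \tag{16}$$

(a) Since $\frac{14}3\cdot\frac1{64}=\frac78\cdot\frac1{12}$ and $\gamma\le1/4$, we obtain $U_{k+1}\le(1-\gamma/2)U_k$. By (13),

$$\|w^k-w^*\|\le\frac{2\sqrt2}\gamma(1-\gamma/2)^{k/2}\|w^0-w^*\|,$$

which implies the claim.

(b) Lemma 6.3 gives $\frac12U_k\le V_k\le(1+2\sigma/\gamma)U_k$. Since $4/\sigma\le1200/\gamma$,

$$V_{k+1}\le\Big(1-\frac1{4/\sigma+8/\gamma}\Big)V_k\le\Big(1-\frac\gamma{1208}\Big)V_k.$$

Together with (13), this proves (6) with $\tau=2416/\gamma=O(\kappa+\sqrt\chi+\delta^2\chi)$. □

### 6.4. Proof of Theorem 3.3

Inequality (16) holds for arbitrary errors, so we may use it here.

(a) Put $\eta_k=R\theta^k\sqrt{\gamma/(10n)}$. An input $u\in\mathbb R^m$ with $|u|\le\eta_k$ is quantized to zero. Otherwise choose the integer $j\ge1$ with $2^{j-1}\eta_k<|u|\le2^j\eta_k$. Round each coordinate to a nearest multiple of $2^j\eta_k/(8\sqrt m)$, and send $j$ and the resulting integer vector. The error is at most $\max\{\eta_k,|u|/8\}$, so

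$$|e^k|^2\le|u^k|^2/64+n\eta_k^2.$$

As in Appendix 6.3(a), inequality (16) gives $U_{k+1}\le(1-\gamma/2)U_k+\frac\gamma2R^2\theta^{2k}$. Induction yields $U_k\le2R^2\theta^{2k}$, and (13) gives the error bound.

Moreover, $|u_i^k|\le\sqrt{12U_k}\le16\sqrt{n/\gamma}\,\eta_k$. Hence $j\le\lceil4+\frac12\log_2(n/\gamma)\rceil$.

The integer vector has norm at most $8.5\sqrt m$. Unit cubes centered at these vectors have disjoint interiors and lie in the ball of radius $9\sqrt m$. That ball has volume at most $(9\sqrt{2\pi e})^m<2^{6m}$. So $6m$ bits identify the vector, including the zero vector.

(b) We show by induction that $\|r^k\|\le l_k/3$. This holds for $k=0$ by (13). If it holds at step $k$, then $|u^k|=|r_x^k|\le l_k/2$, so no input leaves the interval. Thus $|e^k|^2\le nm\,4^{-b-1}l_k^2$, and (16) gives

$$\|r^{k+1}\|^2\le\Big(1-\frac\gamma2+\frac{21}2nm\,4^{-b}\Big)\frac{l_k^2}9\le\frac{l_{k+1}^2}9.$$

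The error bound again follows from (13). □

### 6.5. Proof of Theorem 4.1

Put $\nu=2^{-b}$. The rounding rule is odd, so the iteration preserves states of the form

$$x_{1,2}=(p,\pm h),\qquad y_{1,2}=(0,\pm z/\sqrt a),\qquad p\in\mathbb R,\quad h,z\in\mathbb R^2.$$

A superscript $+$ denotes the next step. By (5), $z^+=(z+ah^+)/(1+s)$.

**Step 1. Two slow modes.** Take $\phi=0$, $h=0$, $0<p\le1$ and $z\ne0$. Quantization is exact, $p^+=(1-\gamma)p$, and $z^+=z/(1+s)$. Hence

$$1/\tau\le\min\{s,-\ln(1-\gamma)\}\le2\min\{s,\gamma\}.$$

For the last inequality when $\gamma>1/2$, use $s\gamma=a/\chi\le1-\gamma$, which gives $s<1$. The identity $s\gamma=a/\chi$ now yields

$$\tau\ge\frac{\chi\max\{s,\gamma\}}{2a}\ge\frac12\sqrt{\chi/a}. \tag{17}$$

Let $c_0\in(0,1]$ be a small absolute constant, and put

$$\varphi=\begin{cases}c_0a^{3/2}\nu^2&\text{for (9)},\\ c_0a\nu&\text{for (10)},\end{cases}\qquad\qquad \omega=\sqrt a\,\varphi.$$

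By (17), it suffices to show that (6) fails on some problem (8) whenever $s,\gamma\le\varphi^2$. Assume these inequalities. Choose $\phi$ with

$$|\phi|=\varphi,\qquad \phi_2=\nu\omega/10,\qquad \phi_1>0.$$

We take $b_0$ large, so that $\nu$ is small. The $O(\cdot)$ estimates below use only $\varphi\le a\nu$, and their constants do not depend on $c_0$. Until Step 6, we replace the segments by the lines containing them.

**Step 2. Equations of motion.** Start from $p=1$, $h=\phi$, $z=0$. Let $\ell=\phi p-h$ be the lag of the transverse coordinates. The quantizer input of agent 1 is $(v,u)\in\mathbb R\times\mathbb R^2$, where

$$(1+\varphi^2)v=X-(1-\gamma-a)\langle\phi,\ell\rangle,\qquad u=\ell+\phi v,$$

$$X=-\big(\gamma+(\gamma+a)\varphi^2\big)p-(1-s)\langle\phi,z\rangle.$$

Write $(q,j)=Q_b(v,u)$, $M=|(v,u)|_\infty$ and $\hat u=u-j$. Then $p^+=p+q$, $h^+=h+j$, and

$$\ell^+=\ell+\phi q-j=\hat u+\phi(q-v),\qquad |\ell^+|\le2\nu M. \tag{18}$$

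Put $Y=\omega p-s\langle\phi,z\rangle/\omega$. The dual update gives $\langle\phi,z^+-z\rangle=\omega Y^+-a\langle\phi,\ell^+\rangle$. Therefore

$$\begin{aligned}X^+&=X-\big(\gamma+(\gamma+a)\varphi^2\big)q-(1-s)\big(\omega Y^+-a\langle\phi,\ell^+\rangle\big),\\(1+s)Y^+&=Y+\omega q+sa\langle\phi,\ell^+\rangle/\omega.\end{aligned}$$

Let $N=\sqrt{X^2+Y^2}$. Initially $N>0$ and $\ell=0$. We claim that $|\ell|\le4\nu N$ at every step. If this holds now, then $v=X+O(\varphi\nu)N$, $|u|=O(\nu)N$ and $|q|\le M\le1.1N$. Consequently,

$$X^+=X-\omega Y+a\langle\phi,\ell^+\rangle+O(\varphi^2)N,\qquad Y^+=Y+\omega q+O(\varphi^2)N. \tag{19}$$

Thus $N^+=(1+O(\varphi))N$, and (18) proves the claim at the next step. We also obtain $v^+-v=O(\varphi)N$.

If $M=|v|$, then $q=v$. Call the other steps *exceptional*. Step 0 is not exceptional. At an exceptional step $k$, (18) gives $M_k\le2\nu M_{k-1}+\varphi M_k$, so $M_k\le4\nu M_{k-1}$.

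We show by induction that $M_k\le\varphi N_k$ at every exceptional step. If step $k-1$ is not exceptional, then $M_{k-1}=|v_{k-1}|\le M_k+O(\varphi)N_k$, which gives $M_k=O(\nu\varphi)N_k$. If step $k-1$ is exceptional, then $M_k\le4\nu\varphi N_{k-1}$. Either bound suffices for small $\nu$. Since $|q-v|\le\nu M$, at every step

$$q-v=O(\nu\varphi)N,\qquad q-X=O(\nu\varphi)N. \tag{20}$$

**Step 3. Energy balance.** By (19) and (20),

$$(N^+)^2-N^2=2aX\langle\phi,\ell^+\rangle+O(\varphi^2)N^2.$$

From $u^+=\ell^++\phi v^+$, (18) and (20),

$$|u^+|^2=|\hat u|^2+2X\langle\phi,\ell^+\rangle+O(\varphi^2)N^2.$$

Hence the energy $H=N^2-a|u|^2=(1+O(\nu^2))N^2$ satisfies

$$H^+-H=a\big(|u|^2-|\hat u|^2\big)+O(\varphi^2)N^2. \tag{21}$$

By (3), each of the two coordinates contributes a nonnegative amount to $|u|^2-|\hat u|^2$.

Consider any window of $\lceil10/\omega\rceil$ steps. By positive homogeneity, normalize $N=1$ at its start. We have $\varphi^2\le\omega\nu$ and $a|\langle\phi,\ell^+\rangle|=O(\omega\nu)N$. So (19) and (20) show that each step rotates $(X,Y)$ by the angle $\omega$, up to an error $O(\omega\nu)N$. Summing these errors gives, throughout the window,

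$$N_k=1+O(\nu),\qquad v_k=\sin t_k+O(\nu),\qquad q_k=\sin t_k+O(\nu), \tag{22}$$

for phases with $t_{k+1}=t_k+\omega$. Since $10>3\pi+\frac12$, we may shift the phases by a multiple of $2\pi$ so that they sweep an interval containing $[-\frac15,\pi+\frac15]$.

Let $\Sigma$ be the sum of $|u|^2-|\hat u|^2$ over the window. By (21),

$$H_{\rm end}-H_{\rm start}\ge a\Sigma-O(\varphi/\sqrt a). \tag{23}$$

Let $\mathcal I$ be the set of steps with $t_k\in[\pi/6,5\pi/6]$. On $\mathcal I$ the grid spacing satisfies $\Delta=\nu M\ge0.45\nu$.

**Step 4. Rounding toward zero.** We use the first transverse coordinate. The output $j_1$ is a multiple of $\Delta$, and $j_1\hat u_1\ge0$. Hence $u_1^2-\hat u_1^2\ge j_1^2\ge\Delta|j_1|$. By (18) and (22),

$$\sum_{\mathcal I}j_1=\phi_1\sum_{\mathcal I}q+O(\nu)=\frac{\phi_1}\omega\big(\sqrt3+O(\nu)\big)+O(\nu)\ge\frac1{\sqrt a}.$$

Thus $a\Sigma\ge0.45\sqrt a\,\nu$. For $\varphi=c_0a\nu$, the loss in (23) is $O(c_0\sqrt a\,\nu)$.

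**Step 5. An arbitrary rounding rule.** We use the second transverse coordinate. Let $\xi_k$ and $\hat\xi_k$ be the values of $10u_2/\nu$ and $10\hat u_2/\nu$ at step $k$. The choice of $\phi_2$, together with (3), (18) and (22), gives

$$\xi_{k+1}=\hat\xi_k+\omega\big(\sin t_k+O(\nu)\big),\qquad |\hat\xi_k|\le|\xi_k|. \tag{24}$$

When the phase is within $2\omega$ of $0$ or $\pi$, we have $M=O(\nu)$ and so $\hat u_2=O(\nu^2)$. Therefore $\xi=O(\nu)$ when the phase is within $\omega$ of these values. By (24), for $t_k\in[0,\pi]$,

$$|\xi_k|\le1-\cos t_k+O(\nu)\le2.1.$$

On $\mathcal I$ this gives $|u_2|\le0.21\nu<\Delta/2$. The coordinate is therefore rounded to zero, and $\hat\xi_k=\xi_k$ on $\mathcal I$. At the first step $k_1$ after $\mathcal I$,

$$\xi_{k_1}\ge\sqrt3-\big(1-\tfrac{\sqrt3}2\big)-O(\nu)\ge1.5.$$

Let $k_2$ be the last step with phase at most $\pi$. Between $k_1$ and $k_2$, the quantities $|\xi_{k+1}-\hat\xi_k|$ sum to at most $1-\sqrt3/2+O(\nu)\le0.14$. Hence

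$$\sum_{k=k_1}^{k_2-1}(\xi_k^2-\hat\xi_k^2)=\xi_{k_1}^2-\xi_{k_2}^2+\sum_{k=k_1}^{k_2-1}(\xi_{k+1}^2-\hat\xi_k^2)\ge2.25-O(\nu^2)-4.2\cdot0.14\ge1.$$

Thus $a\Sigma\ge a\nu^2/100$. For $\varphi=c_0a^{3/2}\nu^2$, the loss in (23) is $O(c_0a\nu^2)$.

**Step 6. Instability.** Choose $c_0$ small enough that in Steps 4 and 5 the loss is at most half the gain. Then $H$ grows by at least a fixed factor greater than one in every window. Since $H$ is initially positive, the orbit on the lines is unbounded.

In a neighborhood of $w^*=0$, the iteration on the segments (8) coincides with the iteration on the lines. If (6) held, a sufficiently small positive multiple of our starting point would stay in this neighborhood forever. By homogeneity its orbit would be unbounded, a contradiction.

Therefore $\max\{s,\gamma\}>\varphi^2$, and (17) gives (9) and (10). □
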